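\documentclass[a4paper,11pt]{article}

\usepackage{amsthm}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{stmaryrd}
\usepackage[margin=1.3in]{geometry}

\newcommand*{\sem}[1]{\llbracket #1 \rrbracket}
\newcommand*{\dec}{\mathrm{dec}}
\newcommand*{\NP}{\mathrm{NP}}
\newcommand*{\QSAT}{\Sigma_2\mathrm{SAT}}
\newcommand*{\Ex}{\mathbb{E}}
\newcommand*{\eofex}{\mbox{}\nobreak\hfill\hspace{0.5em}$\blacksquare$}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\begin{document}

\title{Explainability beyond Propositional Logic: One Randomized Reduction for All Admissible Languages}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
The special explainability problem asks whether some formula of a given size holds at an assignment $s$ and entails a classifier $\varphi$. For propositional logic the problem is $\Sigma_2^p$-complete, and the proof rests on the fact that optimal explanations are essentially conjunctions of literals. We ask whether a richer language of explanations can make the problem easier. We show that it stays $\Sigma_2^p$-hard, under randomized reductions, in every admissible language: one that expresses conjunctions with polynomial overhead and whose formulas carry only polynomially many bits. A single construction covers all these languages, with $\varphi$ in DNF. When explanations are programs and there are $N$ proposition symbols, it is hard in the same sense to tell whether $N^\varepsilon$ bits suffice or $(1-\varepsilon)N$ bits are needed. We also prove that an equally language-independent reduction to the general explainability problem, which asks for a small equivalent formula, would collapse the polynomial hierarchy.
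\end{abstract}

\section{Introduction}

This paper studies how the cost of finding a short explanation depends on the language in which the explanation is written. We use the framework of Jaakkola, Janhunen, Kuusisto, Feyzbakhsh Rankooh and Vilander \cite{JJKRV}. Their \emph{special explainability problem} starts from a formula $\varphi$ that is true in a model, and asks for a small formula that is true in the same model and entails $\varphi$. Their \emph{general explainability problem} asks for a small formula equivalent to $\varphi$. A distinctive feature of the framework is that a logic may be almost anything, including a class of programs or of neural networks.

For propositional logic (PL), special explainability is shown in \cite{JJKRV} to be $\Sigma_2^p$-complete, and the result is put forward as a lower bound for more expressive logics as well. The proof, however, relies on a lemma saying that in PL nothing is shorter than a suitably written conjunction of literals. The lemma fails once a formula can speak about many proposition symbols without naming them one by one. In first-order logic over words, for instance, all the hard instances of \cite{JJKRV} are explained by one fixed sentence. This raises a question. \emph{Can a well-chosen language of explanations make special explainability easier than $\Sigma_2^p$?}

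Our main result, Theorem \ref{thm:main}, gives a negative answer under two mild conditions on the language. For each fixed $\varepsilon\in(0,1)$ we give a randomized reduction that turns an instance of $\QSAT$ into a DNF-formula over $N$ symbols and a satisfying assignment. If the instance is true, then a conjunction of at most $N^\varepsilon$ literals is an explanation. If it is false, then any stock of $2^{(1-\varepsilon)N}$ candidate explanations, fixed before the coins are tossed, is overwhelmingly likely to contain no correct one. Nothing is assumed about the syntax or the computability of the candidates. The second bound is close to optimal, since $N$ bits always suffice to write down the assignment itself.

It follows that special explainability is $\Sigma_2^p$-hard under randomized reductions in every language that expresses conjunctions with polynomial overhead and whose formulas carry polynomially many bits. In these languages the least size cannot even be approximated within a polynomial. For programs with a cubic time bound, the problem is $\Sigma_2^p$-complete under such reductions. We also treat positive explanations of CNF-formulas, which form an $\NP$-complete case for PL \cite{JJKRV}. There the length of the shortest explaining program is $\NP$-hard to approximate within any constant factor, again under randomized reductions.

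The general problem behaves differently. Theorem \ref{thm:general} shows that, unless the polynomial hierarchy collapses, no randomized reduction from $\QSAT$ to general explainability is sound against every small stock of candidates. So the hardness of special explainability can be derived from the mere scarcity of short formulas, while that of general explainability cannot be derived in this way.

As for earlier work, the closest hardness results concern explanations that are subsets of the input literals. Minimizing such a subset is $\Sigma_2^p$-complete \cite{BMPS,JJKRV}. Blanc, Koch, Lange, Strassle and Tan \cite{BKLST} show that for classifiers given as circuits it is $\Sigma_2^p$-hard to approximate within $N^{1-\varepsilon}$. They build on the disperser-based gap constructions of Umans \cite{Umans} and of Ta-Shma, Umans and Zuckerman \cite{TUZ}, and we use dispersers for the same purpose. These reductions are deterministic, whereas ours is randomized. In exchange, our lower bound holds against all explanations rather than subsets of literals, and already for DNF-formulas.

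Hirahara \cite{Hirahara} proves that finding a shortest program consistent with given examples is $\NP$-hard under randomized reductions. We borrow from that work the idea of attaching a random string to each variable, so that a short program can know only a few of the strings. On the second level of the hierarchy this is not enough, because an explanation could also restrict the universally quantified variables without knowing any string. We exclude this by a method from lifting theorems in communication complexity. Lemma \ref{lem:free} adapts the density-restoring argument of \cite{GLMWZ,GPW} and the full range lemma of \cite{LMMPZ}, with a full proof. Finally, Theorem \ref{thm:general} is in the spirit of the barriers of \cite{HW,SS}, which concern the complexity of explicitly given strings.

\section{Preliminaries}

We write $[n]=\{0,\dots,n-1\}$, and logarithms are in base two. An \textbf{assignment} to $N$ proposition symbols is a word in $\{0,1\}^N$. The set of assignments satisfying a formula or circuit $\varphi$ is denoted by $\sem{\varphi}$. A \textbf{subconjunction} of an assignment $s$ is a conjunction of literals that are true in $s$.

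The $\Sigma_2^p$-complete problem $\QSAT$ asks whether a quantified Boolean formula $Q=\exists u\,\forall w\,\theta(u,w)$ is true. A \textbf{randomized reduction} is a randomized polynomial-time many-one reduction that errs with probability at most $1/3$. The ones we construct never err on positive instances.

Apart from standard facts of complexity theory, we use three published results.

\begin{theorem}[\cite{GUV}]\label{thm:guv}
Fix $\alpha,\delta\in(0,1)$. For all positive integers $h\le m$ and $e\le(1-\alpha)h$ there are nonempty sets $E(v)\subseteq\{0,1\}^e$, for $v\in\{0,1\}^m$, with the following properties. The set $E(v)$ can be listed in time polynomial in $m$, given $v$, $h$ and $e$. If $P\subseteq\{0,1\}^e$ and $|P|\ge\delta2^e$, then fewer than $2^h$ words $v$ satisfy $E(v)\cap P=\emptyset$.
\end{theorem}

This is the disperser form of the explicit extractor of \cite{GUV} with min-entropy $h$, error $\delta/2$, output length at least $(1-\alpha)h$ and seed length $O(\log m)$. The set $E(v)$ consists of the outputs on $v$ over all seeds, truncated to $e$ bits.

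\begin{theorem}[\cite{DGKR}]\label{thm:dgkr}
For every constant $C$ there is $t$ such that the following is $\NP$-hard. Given a hypergraph with edges of size $t$ and an integer $\tau\ge1$, distinguish the case where it has a vertex cover of size at most $\tau$ from the case where every vertex cover has size at least $C\tau$.
\end{theorem}

An \textbf{equivalence query} to an unknown Boolean function $f$ is a circuit. The answer is either that the circuit computes $f$, or an input on which the two differ.

\begin{theorem}[\cite{BCGKT}]\label{thm:learn}
There is a randomized algorithm with an $\NP$ oracle which, given $N$, $\sigma$ and equivalence queries to a function $f$ on $\{0,1\}^N$ that has a circuit of size at most $\sigma$, outputs a circuit for $f$ in expected time polynomial in $N$ and $\sigma$.
\end{theorem}

\section{Explanation languages and explainability}

In this section we first say which languages we allow, and then treat the special and the general problem in turn. As in \cite{JJKRV}, a \textbf{logic} consists of a set of models, a set of formulas, a function that gives each formula a truth value in each model, and a function that gives each formula a size in $\mathbb{N}$.

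\begin{definition}
An \textbf{explanation language} is a sequence $\mathcal{L}=(L_N)_{N\ge2}$ of logics, where the set of models of $L_N$ is $\{0,1\}^N$. For a formula $\psi$ of $L_N$, we let $\sem{\psi}$ be the set of models in which $\psi$ has the value $\top$.

Let $s\in\{0,1\}^N$ and let $\varphi$ be a propositional formula over $N$ symbols. A set $S\subseteq\{0,1\}^N$ \textbf{explains} $(s,\varphi)$ if $s\in S\subseteq\sem{\varphi}$. A formula $\psi$ explains $(s,\varphi)$ if $\sem{\psi}$ does.

\medskip
\noindent\textbf{Special explainability problem for $\mathcal{L}$}\\
\emph{Input}: $(s,\varphi,k)$, with $s$ and $\varphi$ as above and $k\in\mathbb{N}$ in unary\\
\emph{Question}: Does some formula of $L_N$ of size at most $k$ explain $(s,\varphi)$?
\end{definition}

This is the problem of \cite{JJKRV} with truth value $\top$, input logic PL and output logic $L_N$. If DNF-formulas translate into $\mathcal{L}$ in polynomial time, our $\Sigma_2^p$ lower bounds also hold with $\mathcal{L}$ as the input logic.

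\begin{definition}
An explanation language is \textbf{admissible} if there is an integer $c\ge1$ such that the following hold in $L_N$ for all large enough $N$ and all $k\ge1$.
\begin{enumerate}
\item[(A1)] Every conjunction of at most $k$ literals is equivalent to a formula of size at most $(k+\log N)^c$.
\item[(A2)] The formulas of size at most $k$ define at most $2^{(k+\log N)^c}$ different sets.
\end{enumerate}
\end{definition}

Neither condition can be dropped from a hardness theorem. The language whose only formulas are the conjunctions describing a whole assignment satisfies (A2). PL with every formula given size zero satisfies (A1). In both, special explainability is decidable in polynomial time.

\begin{example}\label{ex:programs}
Fix an efficient universal Turing machine. Let the formulas be its binary programs, with length as size, and let a program have the value $\top$ at $x$ if it accepts $x$. A conjunction of $k$ literals has a program of $O(k\log N)$ bits, and there are fewer than $2^{k+1}$ programs of length at most $k$. So this language is admissible. The same holds for \textbf{clocked programs}, which have to accept within $N^3$ steps. More generally, (A2) holds whenever size is the length of a binary encoding.
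\eofex
\end{example}

\begin{example}
Regard an assignment as a structure on $[N]$ with order, addition and a unary predicate $P$ for the true symbols. First-order logic over these structures is admissible, with size being the number of symbols. Indeed, each position is definable with $O(\log N)$ symbols by repeated doubling, and up to renaming variables there are $2^{O(k\log(k+1))}$ sentences of size at most $k$.

The $\Sigma_2^p$-hardness reduction of \cite{JJKRV} always outputs the assignment that makes every symbol true. Hence $\forall x\,P(x)$ explains all of its instances, whether they come from true or from false formulas.
\eofex
\end{example}

A \textbf{$k$-bit family} is a family of at most $2^k$ subsets of $\{0,1\}^N$, where $k$ need not be an integer. Our lower bounds on explanation size use no property of a language except that its short formulas define such a family.

\subsection{A substitute for the subconjunction lemma}

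A subconjunction fixes some symbols and leaves all the others free. We now show that, seen through a random encoding, every member of a small family that contains the given assignment behaves like this.

Let $n\ge4$ and $\lambda\ge7\log n$ be integers. Put $B=\{0,1\}^\lambda$ and $N=n\lambda$, so that an assignment $x\in\{0,1\}^N=B^n$ consists of $n$ \textbf{blocks} $x_i$. Let $A$ be an alphabet with $1\le|A|\le n^3$, and let $*\notin A$. The \textbf{support} of a word $z\in(A\cup\{*\})^n$ is the set of $i$ with $z_i\ne*$.

Choose an assignment $s\in B^n$ and functions $g_i:B\to A$, for $i\in[n]$, uniformly and independently at random. They determine a \textbf{decoding} $\dec:B^n\to(A\cup\{*\})^n$ by
\[
\dec(x)_i=\begin{cases}*&\text{if }x_i=s_i,\\ g_i(x_i)&\text{otherwise.}\end{cases}
\]
A set $S\subseteq B^n$ is \textbf{free on} $D\subseteq[n]$ if every word with support exactly $D$ equals $\dec(x)$ for some $x\in S$.

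\begin{lemma}\label{lem:free}
Let $\mathcal{S}$ be a fixed $k$-bit family and let $0<K\le n$. Except with probability at most
\[
2^{k-K(\lambda-7\log n)}+2^{k+3n\log n-n^2},
\]
every $S\in\mathcal{S}$ that contains $s$ is free on some set $D$ with $|D|>n-K$.
\end{lemma}

\begin{proof}
Put $\kappa=n^7\le|B|$. For $T\subseteq B^n$, $G\subseteq[n]$ and $a\in B^G$, let $T[G,a]$ be the set of $x\in T$ that agree with $a$ on $G$. Call a nonempty set $T$ \emph{spread on} $D$ if its elements all agree with each other outside $D$, and
\[
|T[G,a]|\le\kappa^{-|G|}\,|T|\qquad\text{for all $G\subseteq D$ and $a\in B^G$.}
\]
Call a point of $S$ \emph{good for} $S$ if it belongs to a subset of $S$ that is spread on some $D$ with $|D|>n-K$. This notion does not depend on the random choices.

We first show that few points fail to be good. Let $S'$ be the set of points of $S$ that are not good for $S$, and suppose $S'\ne\emptyset$. Among the pairs $(F,a)$ with $|S'[F,a]|\ge\kappa^{-|F|}|S'|$, choose one with $|F|$ largest. There is such a pair, since $F=\emptyset$ qualifies. Let $T=S'[F,a]$. For nonempty $G\subseteq[n]\setminus F$ and $b\in B^G$, the choice of $F$ gives
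\[
|T[G,b]|<\kappa^{-|F|-|G|}|S'|\le\kappa^{-|G|}|T|.
\]
So $T$ is spread on $[n]\setminus F$. Its points are not good, and hence $|F|\ge K$. Therefore
\[
|S'|\le\kappa^{|F|}|T|\le\kappa^{|F|}|B|^{n-|F|}\le|B|^n(\kappa/|B|)^K.
\]
By a union bound, except with probability $2^{k-K(\lambda-7\log n)}$, the point $s$ is good for every $S\in\mathcal{S}$ that contains it.

Fix such an $s$, leaving the functions $g_i$ random. Fix also $S\in\mathcal{S}$ with $s\in S$, and a set $T$ with $s\in T\subseteq S$ that is spread on some $D$ with $|D|>n-K$. All elements of $T$ agree with $s$ outside $D$. Let $T'$ consist of the $x\in T$ such that $x_i\ne s_i$ for all $i\in D$. Then $|T'|\ge(1-n/\kappa)|T|\ge|T|/2$, and so
\begin{equation}\label{eq:spread}
|T'[G,a]|\le(2/\kappa)^{|G|}\,|T'|\qquad\text{for all $G\subseteq D$ and $a\in B^G$.}
\end{equation}

Say that $W\subseteq D\times B$ \emph{covers} $x$ if $(i,x_i)\in W$ for all $i\in D$. Let $W$ contain each pair independently with probability $p=n^{-5}$, and let $X$ be the number of elements of $T'$ that it covers. With $x$ and $y$ independent and uniform in $T'$, inequality \eqref{eq:spread} gives
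\[
\frac{\Ex[X^2]}{\Ex[X]^2}
=\Ex_{x,y}\Big[p^{-|\{i\in D\,:\,x_i=y_i\}|}\Big]
\le\sum_{G\subseteq D}\Big(\frac{2}{p\kappa}\Big)^{|G|}
\le\Big(1+\frac{2}{n^2}\Big)^n<2 .
\]
By the Cauchy--Schwarz inequality, $X>0$ with probability at least $1/2$. Hence the union of $n^2$ independent copies of $W$ covers an element of $T'$, except with probability at most $2^{-n^2}$. This union contains each pair independently with probability at most $n^2p=n^{-3}$.

Now let $z$ be a word with support $D$. The set $W_z=\{(i,b)\in D\times B: g_i(b)=z_i\}$ contains each pair independently with probability $1/|A|\ge n^{-3}$. Covering is preserved under adding pairs, so $W_z$ too covers some $x\in T'$, except with probability at most $2^{-n^2}$. Such an $x$ lies in $S$ and has $\dec(x)=z$. A union bound over at most $2^k$ sets $S$, each with at most $n^{3n}$ words $z$, completes the proof.
\end{proof}

\subsection{Special explainability for admissible languages}

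Lemma \ref{lem:free} gives us no control over the set $D$. We therefore need instances in which \emph{every} large set of positions can hold a counterexample. To end up with a DNF-formula, we also need the counterexamples to be checkable a few positions at a time. The next lemma provides both.

\begin{lemma}\label{lem:gap}
Fix $\delta\in(0,1)$. From an instance $Q$ of $\QSAT$ one can compute in polynomial time a number $n\ge|Q|$, an alphabet $A$ with $|A|\le n^3$, and a list of constraints on words in $(A\cup\{*\})^n$, each involving at most three positions. Both $n$ and $|A|$ are powers of two. Call a word a \textbf{solution} if it satisfies the constraints and has nonempty support. Then the following hold.
\begin{enumerate}
\item[(1)] If $Q$ is true, then some nonempty $I\subseteq[n]$ with $|I|\le n^\delta$ meets the support of every solution.
\item[(2)] If $Q$ is false, then every $D\subseteq[n]$ with $|D|\ge\delta n$ is the support of a solution.
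\end{enumerate}
\end{lemma}

\begin{proof}
Let $Q=\exists u\,\forall w\,\theta(u,w)$. By adding dummy variables, we let $u$ and $w$ range over $\{0,1\}^m$, where $m$ is at least the size of the original instance and exceeds a large constant depending on $\delta$. Fix an integer $t\ge3/\delta$. Put $n=r^t$, where $r$ is a power of two that will be chosen below so that $\log n\le m$.

Encode each word $v$ of length at most $m$ as $v10^{m-|v|}$. Apply Theorem \ref{thm:guv} to words of length $m+1$, with $\alpha=1/(t-1)$, $h=(t-1)\log r$ and $e=(t-2)\log r$. Identify $[n]$ with $\{0,1\}^{\log n}$, and let $J(v)$ be the set of $i\in[n]$ whose first $e$ bits form a word in $E(v)$. If $|D|\ge\delta n$, then the elements of $D$ have at least $\delta2^e$ different prefixes of length $e$. Hence
\begin{equation}\label{eq:disp}
|D|\ge\delta n\ \Longrightarrow\ \text{fewer than $n/r$ words $v$ satisfy $J(v)\cap D=\emptyset$.}
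\end{equation}

Read as binary numbers, the extensions of $v$ to length $m$ form an interval $[v^-,v^+]$. Let $\ell=2n/r$. A \emph{refutation} is a sequence of triples $(v_j,w_j,i_j)$, for $1\le j\le\ell$, where $|v_j|\le m$, $|w_j|=m$ and $i_j\in[n]$, such that
\begin{enumerate}
\item[(R1)] $v_1^-=0$, $v_\ell^+=2^m-1$, and $v_{j+1}^-\le v_j^++1$ for all $j<\ell$;
\item[(R2)] for each $j$, either $i_j\in J(v_j)$, or $|v_j|=m$ and $\theta(v_j,w_j)$ is false.
\end{enumerate}
We say that the refutation \emph{cites} $i_1,\dots,i_\ell$.

Suppose that $Q$ is true, with witness $u$. Let $I$ be the union of the sets $J(v)$ over the $m+1$ prefixes $v$ of $u$. We claim that \emph{every refutation cites an element of $I$}. Take the least $j$ with $v_j^+\ge u$. By (R1) it exists and satisfies $v_j^-\le u$, so $v_j$ is a prefix of $u$. The second alternative of (R2) is then impossible, and thus $i_j\in J(v_j)\subseteq I$.

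Suppose that $Q$ is false and $|D|\ge\delta n$. We claim that \emph{some refutation cites only elements of $D$}. Call $v$ \emph{live} if $J(v)\cap D=\emptyset$. For each $u\in\{0,1\}^m$, select its shortest prefix that is not live, or $u$ itself if there is none. Every proper prefix of a selected word is live, and every selected word shorter than $m$ is not live. So no selected word is a proper prefix of another, and their intervals partition $[2^m]$. Each selected word is empty or extends a live word by one bit, so by \eqref{eq:disp} there are at most $\ell$ of them. List them from left to right, repeating the last one to obtain $v_1,\dots,v_\ell$. If $v_j$ is not live, pick $i_j\in J(v_j)\cap D$ and any $w_j$. Otherwise $|v_j|=m$, and we pick any $i_j\in D$ and a $w_j$ for which $\theta(v_j,w_j)$ is false. This proves the claim.

Conditions (R1) and (R2) consist of $O(\ell)$ tests, each taking time polynomial in $m$. So refutations are recognized by a circuit with $\ell m^{O(1)}$ gates of fan-in at most two. We turn this circuit into a system $\Gamma$ of constraints of arity at most three, on variables with values in $[n]$. There is a variable restricted to $\{0,1\}$ for each input bit and each gate, and constraints saying that the gates are evaluated correctly and the output is $1$. There are also $\ell$ \emph{citation variables}, which hold the numbers $i_j$ and are tied to the corresponding input bits by binary constraints. We add dummy variables until the number $M$ of variables is a power of two, and we index the variables by $[M]$.

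As long as $\log n\le m$, there is a constant $c$ depending only on $\delta$ such that $M\le\ell m^c$ and $|J(v)|\le m^cr^2$. Let $r$ be the least power of two with $r\ge m^{c+2}$. Since $m$ is large, we indeed have $\log n\le m$, and also
\[
M\le 2n/m^2\le\delta n,\qquad |I|\le(m+1)m^cr^2\le r^3\le n^\delta .
\]

Finally, we allow an assignment to the variables of $\Gamma$ to be stored in arbitrary positions. Let $A=[M]\times[n]\times[n]$, and call the components of a letter its \emph{address}, \emph{value} and \emph{pointer}. The constraints on a word $z$ are the following.
\begin{enumerate}
\item[(C1)] If $z_i$ has address $a$ and pointer $j$, then $z_j\ne*$ and $z_j$ has address $a+1\bmod M$.
\item[(C2)] Two letters of $z$ with the same address have the same value.
\item[(C3)] No set of at most three letters of $z$, read as giving their values to the variables at their addresses, violates a constraint of $\Gamma$.
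\item[(C4)] If the address of $z_i$ is a citation variable and its value is $j$, then $z_j\ne*$.
\end{enumerate}
Each of these is a conjunction of conditions on at most three fixed positions, and all can be tabulated in polynomial time.

Let $z$ be a solution. Its support is nonempty, so by (C1) every address occurs in it. By (C2) and (C3), it determines an assignment that satisfies $\Gamma$, and hence a refutation. By (C4), everything cited lies in the support of $z$. The first claim now gives (1).

For (2), take a refutation that cites only elements of $D$, and a corresponding satisfying assignment $(y_a)_{a\in[M]}$ of $\Gamma$. As $|D|\ge M$, there is a surjection $\pi:D\to[M]$. For $i\in D$ let $z_i=(\pi(i),y_{\pi(i)},j)$, where $j\in D$ is such that $\pi(j)=\pi(i)+1\bmod M$. For $i\notin D$ let $z_i=*$. Then $z$ is a solution with support $D$.
\end{proof}

We can now prove the main result.

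\begin{theorem}\label{thm:main}
Fix $\varepsilon\in(0,1)$. There is a randomized polynomial-time algorithm that maps each instance $Q$ of $\QSAT$ to a DNF-formula $\varphi$ over $N$ symbols and an assignment $s\in\sem{\varphi}$, where $N\ge|Q|$ depends only on $Q$, such that the following hold.
\begin{enumerate}
\item[(1)] If $Q$ is true, then $(s,\varphi)$ is always explained by a subconjunction of $s$ with at most $N^\varepsilon$ literals.
\item[(2)] If $Q$ is false, then for every fixed $(1-\varepsilon)N$-bit family $\mathcal{S}$, the probability that some member of $\mathcal{S}$ explains $(s,\varphi)$ is at most $2^{-\varepsilon N/4}$.
\end{enumerate}
\end{theorem}

\begin{proof}
Apply Lemma \ref{lem:gap} with $\delta=\varepsilon/3$. By padding $Q$, we may assume that $n$ is large in terms of $\varepsilon$. Let $\lambda=\lceil7/\delta\rceil\log n$ and $N=n\lambda$. Choose $s$ and the functions $g_i$ as in Lemma \ref{lem:free}. Since $2^\lambda$ is polynomial in $n$, their tables have polynomial size.

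Let $\varphi$ be true at $x$ exactly when $\dec(x)$ is not a solution. This happens in two ways. Either the support is empty, which means that $x=s$ and is expressed by one conjunction. Or some constraint is violated, which depends on at most three blocks of $x$ and is expressed by at most $2^{3\lambda}$ conjunctions per constraint. So $\varphi$ can be written in DNF in polynomial time, and $s\in\sem{\varphi}$.

Suppose that $Q$ is true, and let $I$ be as in Lemma \ref{lem:gap}. Consider the subconjunction of $s$ that fixes the blocks in $I$. It has at most $\lambda n^\delta\le N^\varepsilon$ literals. If $x$ satisfies it, then the support of $\dec(x)$ avoids $I$. So $\dec(x)$ is not a solution, and $x\in\sem{\varphi}$.

Suppose that $Q$ is false. Apply Lemma \ref{lem:free} with $k=(1-\varepsilon)N$ and $K=(1-\delta)n$. We have
\[
K(\lambda-7\log n)\ge(1-\delta)^2N\ge k+\delta N .
\]
As $N=O(n\log n)$, the exceptional probability is at most
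\[
2^{-\varepsilon N/3}+2^{N+3n\log n-n^2}\le2^{-\varepsilon N/4}.
\]
Outside the exceptional event, every $S\in\mathcal{S}$ with $s\in S$ is free on a set $D$ with $|D|>\delta n$. By Lemma \ref{lem:gap}, some solution has support $D$. This solution is $\dec(x)$ for some $x\in S$, and that $x$ falsifies $\varphi$. Hence $S$ does not explain $(s,\varphi)$.
\end{proof}

The family in (2) may depend on $Q$ in any way. The bound $(1-\varepsilon)N$ cannot be raised to $N$, because the singletons form an $N$-bit family. Randomness is also necessary for this statement: if $s$ were determined by $Q$, the family $\{\{s\}\}$ would violate (2).

\begin{corollary}\label{cor:all}
For every admissible language, the special explainability problem is $\Sigma_2^p$-hard under randomized reductions, already for DNF-formulas. For every fixed integer $d\ge1$, it stays hard under the promise that there is either an explanation of size at most $k$ or none of size at most $k^d$.
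\end{corollary}

\begin{proof}
Let $c$ witness admissibility. Apply Theorem \ref{thm:main} with $\varepsilon=1/(2c^2d)$, padding $Q$ so that $N$ is large, and let $k=\lceil(N^\varepsilon+\log N)^c\rceil$. If $Q$ is true, then (A1) gives an explanation of size at most $k$. On the other hand, $(k^d+\log N)^c=O(\sqrt N)$. So by (A2) the formulas of size at most $k^d$ define a $(1-\varepsilon)N$-bit family, and part (2) of the theorem applies when $Q$ is false.
\end{proof}

Negating $\varphi$ gives the same result for explaining the value $\bot$ of a CNF-formula, in two-valued languages that satisfy (A2) and the version of (A1) for clauses. For programs we obtain an almost maximal gap and a matching upper bound.

\begin{corollary}\label{cor:programs}
Fix $\varepsilon\in(0,1)$. Given a DNF-formula $\varphi$ over $N$ symbols and $s\in\sem{\varphi}$, it is $\Sigma_2^p$-hard under randomized reductions to distinguish the following cases.
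\begin{enumerate}
\item[(1)] A clocked program of at most $N^\varepsilon$ bits explains $(s,\varphi)$.
\item[(2)] No program of at most $(1-\varepsilon)N$ bits, clocked or not, explains $(s,\varphi)$.
\end{enumerate}
Special explainability for clocked programs is $\Sigma_2^p$-complete under randomized reductions.
\end{corollary}

\begin{proof}
Use Theorem \ref{thm:main} with $\varepsilon/2$ and large $N$. The subconjunction has a clocked program of $O(N^{\varepsilon/2}\log N)\le N^\varepsilon$ bits. The programs in (2) define at most $2^{(1-\varepsilon)N+2}\le2^{(1-\varepsilon/2)N}$ sets. For membership in $\Sigma_2^p$, guess a clocked program of at most $k$ bits, run it on $s$, and check universally that every assignment it accepts satisfies $\varphi$.
\end{proof}

We next consider the value $\top$ of a CNF-formula. Here the existence of a short explaining subconjunction is in $\NP$ \cite{JJKRV}, so we aim only at $\NP$-hardness.

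\begin{theorem}\label{thm:cnf}
For CNF-formulas $\varphi$ and assignments $s\in\sem{\varphi}$, the length of a shortest program explaining $(s,\varphi)$ is $\NP$-hard to approximate within any constant factor, under randomized reductions. This holds for both clocked and unclocked programs.
\end{theorem}

\begin{proof}
Fix an integer $C\ge1$ and take an instance from Theorem \ref{thm:dgkr} with the constant $4C$. By adding isolated vertices, assume that the vertex set is $[n]$, where $n\ge4C\tau$ is a large power of two. Let $\lambda=14\log n$ and $|A|=1$. Choose $s\in B^n$ at random, and let $\varphi$ say that every edge contains a vertex $i$ with $x_i=s_i$. By distributivity this is a CNF-formula with $\lambda^t$ clauses per edge, and $s$ satisfies it.

If there is a vertex cover of size at most $\tau$, then a clocked program can list its vertices $i$ together with the blocks $s_i$, and test that $x_i=s_i$ for each of them. This program explains $(s,\varphi)$ and has at most $c_0\lambda\tau$ bits, where $c_0$ does not depend on $C$.

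Suppose that every vertex cover has size at least $K=4C\tau$. The programs of fewer than $C\lambda\tau$ bits, of either kind, define a $k$-bit family with $k=C\lambda\tau\le4n\log n$. Since $K(\lambda-7\log n)=2k$, the exceptional probability in Lemma \ref{lem:free} is below $1/3$. Outside that event, if such a program accepts $s$, then it accepts some $x$ that agrees with $s$ on fewer than $K$ blocks. These blocks do not form a vertex cover, so $x$ falsifies $\varphi$. We obtain a gap of $C/c_0$, and $C$ was arbitrary.
\end{proof}

\subsection{On general explainability}

The \textbf{general explainability problem} for a language asks, given $\varphi$ and $k$, whether some formula $\psi$ of size at most $k$ has $\sem{\psi}=\sem{\varphi}$. One might hope to prove it hard for all languages at once in the same manner. The next definition states what this would require.

\begin{definition}\label{def:independent}
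A \textbf{language-independent reduction} from $\QSAT$ to general explainability is a randomized polynomial-time algorithm that maps $Q$ to a propositional formula or circuit $\varphi$ over $N$ symbols and to a number $k\in\mathbb{N}$ in unary, where $N$ and $k$ depend only on $Q$, such that the following hold.
\begin{enumerate}
\item[(1)] If $Q$ is true, then some fixed $k$-bit family contains $\sem{\varphi}$ with probability at least $0.99$.
\item[(2)] If $Q$ is false, then every fixed $k$-bit family contains $\sem{\varphi}$ with probability at most $0.01$.
\end{enumerate}
\end{definition}

If we replace ``contains $\sem{\varphi}$'' by ``contains a set that explains $(s,\varphi)$'', then Theorem \ref{thm:main} provides such a reduction with $\varepsilon=1/2$ and $k=\lfloor N/2\rfloor$. Indeed, for large $N$ the conjunctions of at most $\sqrt N$ literals define a $k$-bit family.

\begin{theorem}\label{thm:general}
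If there is a language-independent reduction from $\QSAT$ to general explainability, then $\Pi_2^p\subseteq\Sigma_2^p/\mathrm{poly}$, and the polynomial hierarchy collapses.
\end{theorem}

\begin{proof}
We give a two-message interactive proof that $Q$ is false, in which the verifier has private coins and an $\NP$ oracle. It combines Fortnow's upper bound protocol \cite{Fortnow} with the familiar observation that an exact learner sees only the function it learns, and not the circuit that computes it.

Let the reduction use $\rho$ coins on $Q$. By adding unused coins, assume $\rho\ge k+3$. Write $\varphi_\omega$ for the output on the coins $\omega\in\{0,1\}^\rho$, and let $\sigma$ be a polynomial bound on its circuit size that does not depend on $\omega$. The verifier proceeds as follows.
\begin{enumerate}
\item It picks a random $\omega$ and a random linear map $H:\mathbb{F}_2^\rho\to\mathbb{F}_2^{\rho-k-2}$.
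\item It runs the learner of Theorem \ref{thm:learn}, with parameters $N$ and $\sigma$, on the function computed by $\varphi_\omega$. It answers each incorrect query with the lexicographically first counterexample, found using the $\NP$ oracle. It rejects if the learner's own steps exceed $100$ times the bound on their expected number.
\item It sends the learned circuit, $H$ and $H(\omega)$ to the prover, and accepts if the prover returns $\omega$.
\end{enumerate}

Suppose that $Q$ is true, and let $\mathcal{S}$ be the family from Definition \ref{def:independent}(1). Fix the prover's strategy, the map $H$ and the learner's coins. Then the verifier's message is determined by the pair $(\sem{\varphi_\omega},H(\omega))$. The strings $\omega$ with $\sem{\varphi_\omega}\in\mathcal{S}$ thus produce at most $2^k\cdot2^{\rho-k-2}=2^\rho/4$ different messages. The reply to each message is correct for at most one $\omega$. So the verifier accepts with probability at most $0.25+0.01=0.26$.

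Suppose that $Q$ is false. Call a set \emph{heavy} if it equals $\sem{\varphi_\omega}$ for at least $2^{\rho-k-4}$ strings $\omega$. There are at most $16\cdot2^k$ heavy sets. They can be divided into sixteen $k$-bit families, so $\sem{\varphi_\omega}$ is heavy with probability at most $0.16$. If it is not heavy, then the probability over $H$ that another string gives both the same set and the same value of $H$ is at most $2^{\rho-k-4}/2^{\rho-k-2}=0.25$. The learner runs out of time with probability at most $0.01$. If none of these events occurs, the message determines $\omega$. So the prover can make the verifier accept with probability at least $0.58$.

The gap between $0.26$ and $0.58$ can be amplified by parallel repetition. The conversion of private coins to public coins \cite{GS} and the reduction of constantly many rounds to two \cite{BM} both relativize. Hence the complement of $\QSAT$ is in $\mathrm{AM}^{\NP}$, which is contained in $\Sigma_2^p/\mathrm{poly}$ by reducing the error and fixing the coins. The collapse follows from Yap's theorem \cite{Yap}.
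\end{proof}

Theorem \ref{thm:general} does not say that general explainability is easier than $\Sigma_2^p$ in any particular logic. It only rules out, barring a collapse, the reductions of Definition \ref{def:independent}.

\section{Conclusion}

We have shown that the $\Sigma_2^p$ lower bound for special explainability holds, under randomized reductions, in every admissible language. In particular, a SAT solver does not suffice for finding short explanations even if we accept much longer ones in a much richer language. To be precise, fix $\varepsilon\in(0,1)$ and suppose that a randomized polynomial-time algorithm with an $\NP$ oracle finds an explaining clocked program of at most $(1-\varepsilon)N$ bits whenever a subconjunction of $N^\varepsilon$ literals is an explanation. Its output can be checked with the oracle, so Theorem \ref{thm:main}, used with $\varepsilon/2$, gives $\Sigma_2^p\subseteq\mathrm{BPP}^{\NP}$. For general explainability, a language-independent reduction would collapse the polynomial hierarchy.

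Two questions remain open. Theorem \ref{thm:main} itself needs randomness, but for a fixed language, such as first-order logic over words or clocked programs, there may be a deterministic reduction. Also, we do not know whether the case of Theorem \ref{thm:cnf}, which is in $\NP$ for PL, becomes $\Sigma_2^p$-hard for clocked programs.

\begin{thebibliography}{99}

\bibitem{BM}
L.~Babai and S.~Moran.
Arthur--Merlin games: a randomized proof system, and a hierarchy of complexity classes.
\emph{J. Comput. Syst. Sci.}, 36(2), 1988.

\bibitem{BMPS}
P.~Barcel\'o, M.~Monet, J.~P\'erez, and B.~Subercaseaux.
Model interpretability through the lens of computational complexity.
In \emph{NeurIPS}, 2020.

\bibitem{BKLST}
G.~Blanc, C.~Koch, J.~Lange, C.~Strassle, and L.-Y. Tan.
Certification with an NP oracle.
In \emph{ITCS}, 2023. arXiv:2211.02257.

\bibitem{BCGKT}
N.~H. Bshouty, R.~Cleve, R.~Gavald\`a, S.~Kannan, and C.~Tamon.
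Oracles and queries that are sufficient for exact learning.
\emph{J. Comput. Syst. Sci.}, 52(3), 1996.

\bibitem{DGKR}
I.~Dinur, V.~Guruswami, S.~Khot, and O.~Regev.
A new multilayered PCP and the hardness of hypergraph vertex cover.
\emph{SIAM J. Comput.}, 34(5), 2005.

\bibitem{Fortnow}
L.~Fortnow.
The complexity of perfect zero-knowledge.
In \emph{STOC}, 1987.

\bibitem{GS}
S.~Goldwasser and M.~Sipser.
Private coins versus public coins in interactive proof systems.
In \emph{STOC}, 1986.

\bibitem{GLMWZ}
M.~G\"o\"os, S.~Lovett, R.~Meka, T.~Watson, and D.~Zuckerman.
Rectangles are nonnegative juntas.
\emph{SIAM J. Comput.}, 45(5), 2016.

\bibitem{GPW}
M.~G\"o\"os, T.~Pitassi, and T.~Watson.
Query-to-communication lifting for BPP.
In \emph{FOCS}, 2017.

\bibitem{GUV}
V.~Guruswami, C.~Umans, and S.~Vadhan.
Unbalanced expanders and randomness extractors from Parvaresh--Vardy codes.
\emph{J. ACM}, 56(4), 2009.

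\bibitem{Hirahara}
S.~Hirahara.
NP-hardness of learning programs and partial MCSP.
In \emph{FOCS}, 2022.

\bibitem{HW}
S.~Hirahara and O.~Watanabe.
Limits of minimum circuit size problem as oracle.
In \emph{CCC}, 2016.

\bibitem{JJKRV}
R.~Jaakkola, T.~Janhunen, A.~Kuusisto, M.~Feyzbakhsh Rankooh, and M.~Vilander.
Explainability via short formulas: the case of propositional logic with implementation.
arXiv:2209.01403, 2022.

\bibitem{LMMPZ}
S.~Lovett, R.~Meka, I.~Mertz, T.~Pitassi, and J.~Zhang.
Lifting with sunflowers.
In \emph{ITCS}, 2022.

\bibitem{SS}
M.~Saks and R.~Santhanam.
On randomized reductions to the random strings.
In \emph{CCC}, 2022.

\bibitem{TUZ}
A.~Ta-Shma, C.~Umans, and D.~Zuckerman.
Loss-less condensers, unbalanced expanders, and extractors.
In \emph{STOC}, 2001.

\bibitem{Umans}
C.~Umans.
Hardness of approximating $\Sigma_2^p$ minimization problems.
In \emph{FOCS}, 1999.

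\bibitem{Yap}
C.~K. Yap.
Some consequences of non-uniform conditions on uniform classes.
\emph{Theor. Comput. Sci.}, 26(3), 1983.

\end{thebibliography}

\end{document}
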